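# A logarithmic integral test for gradient penalty schemes with bounded penalty increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rapid gradient penalty algorithm (**RGPA**) minimizes a smooth convex function $f$ over the minimizers of a smooth convex function $g$. Its convergence theorem needs penalty parameters that have bounded increments and yet make the Attouch–Czarnecki series converge. We show that suitable parameters exist exactly when, in every normal direction, the conjugate of $g$ is finite and the logarithm of the growth profile of $g$ is integrable at zero. A local form of this test gives weak convergence for linearly growing penalties.

We then prove two converses, for penalties that tend to infinity with bounded increments and for stable steps of the order of the inverse penalty. If a growth function $\psi(r)=O(r^3)$ fails the test, there is one planar problem with this growth on which no run converges. For least-squares constraints whose spectrum has no large logarithmic gaps, the test is exact for each individual multiplier: when it fails, there is an objective with that multiplier for which every run is unbounded. For the backward heat equation on the torus, the multipliers that pass the test form the Besov space $B^2_{2,1}$.

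*Keywords:* Gradient penalty algorithm, Attouch–Czarnecki condition, logarithmic integral, source condition

*Mathematics Subject Classification.* 65K05, 65J20, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $f,g:\mathcal H\to\mathbb R$ are convex differentiable functions whose gradients have Lipschitz constants $L_f,L_g>0$. The problem under study is

$$\min_{x\in\mathcal C}f(x),\qquad \mathcal C:=\arg\min g. \tag{1.1}$$

We normalize $\min g=0$, suppose that the solution set $\mathcal S$ is nonempty, and denote the optimal value by $\bar f$.

Diagonal methods solve (1.1) by taking one step on $f+\beta g$ for each value of the penalty $\beta$. In 2005 and 2007, Cabot [10] and Solodov [18] proved that such methods approach $\mathcal S$ in finite dimension when $\mathcal S$ is bounded. In 2010, Attouch and Czarnecki [3] obtained weak convergence of the continuous dynamics to a single solution under an integrability condition on the conjugate of $g$. In 2012, Peypouquet [17] treated the explicit diagonal gradient scheme (**DGS**); see also [9, 16]. In 2021, Artsawang and Ungchittrakool [1] added an extrapolation step. In 2025, Boţ, Chenchene, Csetnek and Hulett [8] proved rates and weak convergence for plain and accelerated diagonal methods, assuming Hölderian growth or the Attouch–Czarnecki condition. Sharp bounds for a fixed penalty under Hölderian growth are given in [19], and finite-horizon lower bounds in [20].

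We write $g^*$ for the Fenchel conjugate of $g$, and $\sigma_{\mathcal C}$ and $N_{\mathcal C}$ for the support function and normal cone of $\mathcal C$. We put $t^\pm=\max\{\pm t,0\}$. For $\bar x\in\mathcal S$, we call $p=-\nabla f(\bar x)\in N_{\mathcal C}(\bar x)$ the *multiplier*. It satisfies

$$\bar f-f(x)\le\langle p,x-\bar x\rangle=\langle p,x\rangle-\sigma_{\mathcal C}(p)\le\|p\|\operatorname{dist}(x,\mathcal C). \tag{1.2}$$

The algorithm of [1] starts from $x_1\in\mathcal H$ and iterates

$$(\mathbf{RGPA})\qquad\begin{cases}y_n=x_n-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n),\\ x_{n+1}=y_n+\alpha_n(y_n-x_n),\end{cases}$$

where $\lambda_n,\beta_n>0$. We allow all $\alpha_n\ge0$, so that (**DGS**) is included. With $h_n:=(1+\alpha_n)\lambda_n$ and $\Omega_n:=f+\beta_ng$, the iteration reads $x_{n+1}=x_n-h_n\nabla\Omega_n(x_n)$.

The hypotheses of [1] pull in opposite directions: one limits the growth of $\beta_n$, and another requires it. Remark 2.2 of [1] reconciles them when $g$ grows quadratically. We ask: *for which $g$ can they be reconciled at all, and can the algorithm itself fail when they cannot?* The answers depend on the integral

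$$J(\psi):=\int_0^1\log^+\frac1{\psi(r)}\,dr$$

of a nondecreasing function $\psi$ with values in $[0,+\infty]$.

- Theorem 2.4 characterizes, in terms of $J$, the functions $g$ for which the parameter conditions of [1] can be met. One explicit choice of parameters then suffices.
- Theorem 3.2 proves weak convergence for that choice under a weaker test, imposed only near one solution.
- Theorem 4.1 shows that, if $\psi(r)=O(r^3)$ and $J(\psi)=+\infty$, there is a planar problem with growth $\psi$ on which no admissible run converges. *Admissible* refers to the bounded increments and stable steps of Definition 2.1.
- Theorem 5.4, the main result, concerns the constraint $g(x)=\frac12\|Ax-b\|^2$ used in the experiments of [1], now in infinite dimension. Under a hypothesis on the gaps in the spectrum of $A^*A$, it determines the multipliers for which admissible parameters solve every problem. The conjugate conditions of [1, 3, 8, 17] require $p\in\operatorname{ran}A^*$, whereas the true threshold is logarithmic.

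The positive results use familiar tools. The proof of Theorem 3.2 follows [1, 17]. Its hypothesis localizes a value-function condition from [2, 10], and resembles the variational source conditions of [12]. The main new content lies in the two converses. Alternately tilted level sets, as in Section 4, have been used to produce ill-behaved central paths [7, 11]. Section 5 borrows the curve of successive quarter circles from Hundal [15], whose example is related to that of Baillon [4].

## 2. The hypotheses

The convergence theorem of [1] rests on the following conditions, in which $\alpha_n\in(0,1)$ and $L_n:=L_f+\beta_nL_g$.

**Assumption A**

(I) $\inf f>-\infty$.

(II) For some $K>0$ and all $n$,
$$\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1},\qquad \frac{L_n}2-\frac1{2\lambda_n}\le-K,\qquad \frac{\alpha_n^2-1}{2\lambda_n}+(1+\alpha_n)^2K<0.$$

(III) $\{\alpha_n\}\in\ell^2\setminus\ell^1$, $\sum_n\lambda_n=+\infty$ and $\liminf_n\lambda_n\beta_n>0$.

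(IV) $\sum_n\lambda_n\beta_n\left[g^*(p/\beta_n)-\sigma_{\mathcal C}(p/\beta_n)\right]<+\infty$ for all $p\in\mathbf{Ran}(N_{\mathcal C})$.

Our negative results hold for a class of parameters that makes no reference to (IV).

**Definition 2.1.** The parameters are *admissible* if

$$\beta_n\to+\infty,\qquad D:=\sup_n(\beta_{n+1}-\beta_n)<+\infty,\qquad 0<\liminf_n h_n\beta_n\le\limsup_n h_n\beta_n<\frac2{L_g}.$$

They are *linear* if, in addition, $\liminf_n\beta_n/n>0$. An admissible (linear) *run* is a sequence generated by (**RGPA**) with such parameters, from any starting point.

The parameters need not be monotone, and they may be chosen by feedback from the iterates. For admissible parameters put $\kappa:=D^{-1}\inf_nh_n\beta_n>0$. Then

$$\log\frac{\beta_{n+1}}{\beta_n}\le\frac D{\beta_n}\le\frac{h_n}\kappa,\qquad\text{so}\qquad\sum_{n=m}^{m'-1}h_n\ge\kappa\log\frac{\beta_{m'}}{\beta_m}\quad(m<m'). \tag{2.1}$$

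In particular $\sum_n h_n=+\infty$, while $h_n=O(1/\beta_n)\to0$.

**Remark 2.2.** If $\mathcal C\ne\mathcal H$, Assumption A implies admissibility. Indeed, (II) gives $\lambda_n\beta_n\le1/L_g$ and hence $D\le K/L_g$, and (III) gives $\alpha_n\to0$. Take $z\in\mathcal C$ and $0\neq p\in N_{\mathcal C}(z)$. Since $g\le\frac{L_g}2\|\cdot-z\|^2$, the $n$th term in (IV) is at least $\lambda_n\|p\|^2/(2L_g\beta_n)$. Thus $\sum_n\beta_n^{-2}<+\infty$, and $\beta_n\to+\infty$.

The next lemma is the source of the logarithm.

**Lemma 2.3.** *Let $B\subseteq\mathcal H$ be convex, let $\phi:B\to\mathbb R$ be concave, and suppose that $\phi(z)=g(z)=0$ for some $z\in B$. With $\inf\emptyset=+\infty$, define*

$$\begin{aligned}\psi(r)&=\inf\{g(x):x\in B,\ \phi(x)>r\},\\ \rho(s)&=\sup\{\phi(x):x\in B,\ g(x)<e^{-s}\},\\ \omega(\beta)&=\sup\{\phi(x)-\beta g(x):x\in B\}.\end{aligned}$$

*The following are equivalent:*

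(i) *$J(\psi)<+\infty$;*

(ii) *$\rho$ is integrable near $+\infty$;*

(iii) *$s\mapsto\omega(e^s)$ is integrable near $+\infty$;*

(iv) *for one, or equivalently every, $c>0$, some tail of $\sum_n\omega(cn)/n$ is finite.*

*Proof.* The functions $\rho$ and $\omega$ are nonnegative and nonincreasing, so (iii) and (iv) are equivalent by the integral test. We have $\psi(r)<e^{-s}$ if and only if $\rho(s)>r$. Fubini's theorem gives $J(\psi)=\int_0^\infty\min\{1,\rho(s)\}\,ds$, so (i) and (ii) are equivalent. The bound $\rho(s)\le\omega(e^{s/2})+e^{-s/2}$ shows that (iii) implies (ii).

For the converse, take $s$ so large that $\rho(s)\le1$, and let $x\in B$. If $g(x)<e^{-s}$, then $\phi(x)\le\rho(s)$. Otherwise, for $0<t<e^{-s}/g(x)$, the point $z+t(x-z)$ satisfies $g<e^{-s}$ and $\phi\ge t\phi(x)$. It follows that $\phi(x)\le\rho(s)e^sg(x)\le e^sg(x)$. The two cases together give $\omega(e^s)\le\rho(s)$. □

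For $p\in\mathbf{Ran}(N_{\mathcal C})$, define the *growth profile* of $g$ in the direction $p$ by

$$\psi_p(r):=\inf\{g(x):\langle p,x\rangle>\sigma_{\mathcal C}(p)+r\}.$$

**Theorem 2.4.** *Parameters satisfying* (II)–(IV) *exist if and only if*

$$g^*(p)<+\infty\quad\text{and}\quad J(\psi_p)<+\infty\qquad\text{for all }p\in\mathbf{Ran}(N_{\mathcal C}). \tag{2.2}$$

*In that case* (II)–(IV) *hold for the linear parameters*

$$\lambda_n=\frac1{n+n_0},\qquad\beta_n=\frac{n+n_0}{2L_g},\qquad\alpha_n=\frac1{n+1},\qquad n_0=2L_f+6. \tag{2.3}$$

*Proof.* Apply Lemma 2.3 with $B=\mathcal H$, $\phi=\langle p,\cdot\rangle-\sigma_{\mathcal C}(p)$, and $z$ such that $p\in N_{\mathcal C}(z)$. The resulting function $\omega$ is

$$\omega_p(\beta)=\beta\left[g^*(p/\beta)-\sigma_{\mathcal C}(p/\beta)\right],$$

so the series in (IV) is $\sum_n\lambda_n\omega_p(\beta_n)$.

Suppose that (II)–(IV) hold. The first term of the series for the normal vector $\beta_1p$ is finite, so $g^*(p)<+\infty$. By (II) and (III) there are $c,c'>0$ with $\beta_n\le cn$ and $\lambda_n\ge c'/n$. Hence $\sum_n\omega_p(cn)/n<+\infty$, and $J(\psi_p)<+\infty$.

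Conversely, (2.3) satisfies (III). It also satisfies (II) with $K=1$. The first condition is an equality, the second reads $n+n_0\ge2L_f+4$, and the left side of the third is at most $-\frac38(n+n_0)+\frac94<0$. Under (2.2), every term in (IV) is finite, and Lemma 2.3 shows that the series converges. □

**Remark 2.5.** (a) The choice in [1] is $\beta_n\asymp n^q$ and $\lambda_n\asymp n^{-q}$ with $q<1$. There (IV) forces $\omega_p(\beta)=O(\beta^{1-1/q})$. The inequality $r\le\omega_p(\beta)+\beta\psi_p(r)$ then gives the Hölderian bound $\psi_p(r)\ge cr^{1/(1-q)}$ for small $r$. The endpoint $q=1$ reaches much further: it allows $\psi_p(r)=\exp(-r^{-a})$ near zero exactly when $a<1$.

(b) At its critical decay rate, the accelerated method of [8] uses a series comparable to $\sum_n\omega_p(cn^2)/n$. By Lemma 2.3(iii), its tail is finite under the same condition $J(\psi_p)<+\infty$.

## 3. Convergence analysis

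We first record an inequality that is used in all the remaining sections.

**Lemma 3.1.** *For an admissible run there is $\eta\in(0,\frac12)$ such that, for all large $n$ and all $z\in\mathcal S$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2h_n\left[f(x_n)-\bar f+2\eta\beta_ng(x_n)\right]+\frac{h_n^2}\eta\|\nabla f(x_n)\|^2. \tag{3.1}$$

*Proof.* Choose $\eta$ with $h_n\beta_nL_g\le2(1-\eta)(1-2\eta)$ for large $n$. Convexity and the cocoercivity of $\nabla g$ (see [5, Theorem 18.15]) give

$$\begin{aligned}\langle\nabla f(x_n),x_n-z\rangle&\ge f(x_n)-\bar f,\\ \langle\nabla g(x_n),x_n-z\rangle&\ge2\eta g(x_n)+\frac{1-2\eta}{L_g}\|\nabla g(x_n)\|^2.\end{aligned}$$

Moreover,

$$\|\nabla\Omega_n(x_n)\|^2\le\frac1\eta\|\nabla f(x_n)\|^2+\frac{\beta_n^2}{1-\eta}\|\nabla g(x_n)\|^2.$$

Insert these bounds in the expansion of $\|x_n-z-h_n\nabla\Omega_n(x_n)\|^2$. The coefficient of $\|\nabla g(x_n)\|^2$ is nonpositive by the choice of $\eta$. □

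**Theorem 3.2.** *Suppose that, for one $\bar x\in\mathcal S$ and one $\delta>0$, the function*

$$\psi_{\rm loc}(r):=\inf\{g(x):\|x-\bar x\|\le\delta,\ f(x)<\bar f-r\}$$

*satisfies $J(\psi_{\rm loc})<+\infty$. Then every linear run converges weakly to a point of $\mathcal S$. Moreover, $f(x_n)\to\bar f$ and $g(x_n)=o(1/n)$.*

*Proof.* Let $\omega$ be as in Lemma 2.3 for $\phi=\bar f-f$ and the closed ball of radius $\delta$ about $\bar x$. It is finite by (1.2). Since $\beta_n\asymp n$ and $h_n\asymp1/n$, both $\sum_n h_n\omega(\eta\beta_n)$ and $\sum_n h_n^2$ converge.

The function $\phi-\eta\beta_ng$ is concave and vanishes at $\bar x$. Comparing $x_n$ with its radial projection onto the ball, we obtain

$$q_n:=f(x_n)-\bar f+\eta\beta_ng(x_n)\ge-\left(1+\frac{\|x_n-\bar x\|}\delta\right)\omega(\eta\beta_n).$$

Fix $z\in\mathcal S$. By (3.1) and the Lipschitz continuity of $\nabla f$, there is a summable sequence $\varepsilon_n\ge0$ such that, for large $n$,

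$$\|x_{n+1}-z\|^2+2h_n\left[q_n^++\eta\beta_ng(x_n)\right]\le(1+\varepsilon_n)\|x_n-z\|^2+\varepsilon_n.$$

Consequently $\|x_n-z\|$ converges, and

$$\sum_ng(x_n)<+\infty,\qquad\sum_nh_n\left(\Omega_n(x_n)-\bar f\right)^+<+\infty. \tag{3.2}$$

For large $n$ we have $h_nL_n\le2$, so the descent lemma yields

$$\Omega_{n+1}(x_{n+1})\le\Omega_n(x_{n+1})+Dg(x_{n+1})\le\Omega_n(x_n)+Dg(x_{n+1}).$$

The run is bounded, so $\Omega_n(x_n)$ is bounded below and therefore converges. Its limit is at most $\bar f$, by (3.2) and $\sum_n h_n=+\infty$.

By weak lower semicontinuity, all weak cluster points lie in $\mathcal S$. Opial's lemma [5] now gives weak convergence. Finally, $\liminf_n f(x_n)\ge\bar f\ge\lim_n\Omega_n(x_n)$, so $f(x_n)\to\bar f$ and $\beta_ng(x_n)\to0$. □

By (1.2), $\psi_{\rm loc}\ge\psi_p$ for the multiplier $p$. Thus Theorem 3.2 covers every problem for which some parameters satisfy Assumption A.

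Let $\psi:(0,1]\to(0,+\infty)$ be nondecreasing. We say that $g$ *has growth $\psi$* if

$$g(x)\ge\psi(\operatorname{dist}(x,\mathcal C))\qquad\text{whenever }0<\operatorname{dist}(x,\mathcal C)\le\tfrac12.$$

**Corollary 3.3.** *If $g$ has growth $\psi$ and $J(\psi)<+\infty$, then every linear run converges weakly to a solution.*

*Proof.* With $\delta=\frac12$, (1.2) gives $\psi_{\rm loc}(r)\ge\psi\big(r/(1+\|p\|)\big)$ for $0<r\le1$. □

## 4. Divergence in the plane

We now show that Corollary 3.3 is sharp. The problem below is fixed before the parameters and the starting point are chosen.

**Theorem 4.1.** *Let $\psi:(0,1]\to(0,+\infty)$ be nondecreasing, with $\psi(r)=O(r^3)$ and $J(\psi)=+\infty$. There is a convex function $g$ on $\mathbb R^2$ with Lipschitz gradient, growth $\psi$ and $\mathcal C=[-1,1]\times[-1,0]$ such that, for $f(u,w)=\frac12(w-1)^2$, no admissible run converges. If $\psi(r)=O(r^m)$ for every $m$, then $g$ can be taken of class $C^\infty$.*

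*Proof.* **Step 1: the function.** Fix a convex $C^\infty$ function $\theta\ge0$ that vanishes exactly on $(-\infty,0]$, is affine on $[1,+\infty)$, and satisfies $\theta(\frac12)=1$. For $k\ge3$ put $r_k=2^{-k}$ and $a_k=\psi(8r_k)$. With signs $\epsilon_k\in\{-1,1\}$ to be chosen, set $\Theta(t)=\sum_{k\ge3}a_k\theta(t/r_k-1)$ and

$$g(u,w)=\Theta(u-1)+\Theta(-u-1)+\Theta(-w-1)+\sum_{k\ge3}a_k\,\theta\!\left(\frac w{r_k}-1-\frac{\epsilon_ku}4\right).$$

The derivatives of order $m\ge1$ of the $k$th terms are $O(a_kr_k^{-m})$, uniformly on $\mathbb R^2$. This gives the stated smoothness. The function $g$ is convex, nonnegative, and vanishes exactly on $\mathcal C$. Hence $\mathcal S=[-1,1]\times\{0\}$.

Suppose that $d=\operatorname{dist}((u,w),\mathcal C)\in(0,\frac12]$. Then $t=\max\{|u|-1,-w-1,w\}$ lies in $[d/2,d]$. Choose $k\ge3$ with $2r_k<t\le4r_k$. In one of the four series, the $k$th argument of $\theta$ is at least $\frac12$. Thus $g(u,w)\ge a_k\ge\psi(d)$.

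Put

$$F_k(u,w)=\frac{a_k}{r_k}\,\theta'\!\left(\frac w{r_k}-1-\frac{\epsilon_ku}4\right)\ge0,\qquad \zeta(s)=\frac18\sup\{r\in(0,1]:\psi(r)<e^{-3s}\}.$$

The function $\zeta$ is positive and nonincreasing, and $\int_0^\infty\zeta=J(\psi)/24=+\infty$. If $r_k<\zeta(s)$, then $a_k<e^{-3s}$. Since also $a_k^{1/2}/r_k=O(r_k^{1/2})$ and $\theta'$ is bounded, there is a constant $M$ with

$$\sum_{k:\ r_k<\zeta(s)}F_k\le Me^{-3s/2}\qquad\text{on }\mathbb R^2. \tag{4.1}$$

**Step 2: the signs.** Start with $k_1=3$. Given $k_j$, put $s_j=\log(3/a_{k_j+2})$. Choose $s_j'>s_j+j$, and then $k_{j+1}>k_j$, so that

$$\int_{s_j+j}^{s_j'}\zeta(s)\,ds\ge j,\qquad r_{k_{j+1}}<\zeta(s_j'). \tag{4.2}$$

Set $\epsilon_k=(-1)^j$ for $k_j\le k<k_{j+1}$. Write $Y_j=r_{k_j}$, and note that $e^{-s_j}=O(Y_j^3)$. For $|u|\le2$,

$$w\le Y_j\ \Longrightarrow\ F_k=0\ \text{ for all }k<k_j,\qquad\quad w\ge Y_j/2\ \Longrightarrow\ e^{s_j}F_{k_j+2}\ge3. \tag{4.3}$$

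The second implication uses $\theta'(\frac12)\ge2$.

**Step 3: locating a convergent run.** Suppose that an admissible run $x_n=(u_n,w_n)$ converges. Since $x_{n+1}-x_n\to0$ and $h_n\to0$, we have $\nabla g(x_n)\to0$, so the limit is in $\mathcal C$. If its objective value exceeded $\bar f$, summing (3.1) would contradict $\sum_n h_n=+\infty$. Thus the limit is a point $(u_\infty,0)\in\mathcal S$.

Choose $\epsilon\in\{-1,1\}$ with $\epsilon u_\infty\le0$. For large $n$ we have $|u_n|\le2$, $\epsilon u_n<1$ and $|w_n|\le\frac12$. Therefore

$$\begin{aligned}w_{n+1}-w_n&=h_n\Big(1-w_n-\beta_n\sum_kF_k(x_n)\Big),\\ 4\epsilon(u_{n+1}-u_n)&\ge h_n\beta_n\sum_k\epsilon\epsilon_kr_kF_k(x_n).\end{aligned} \tag{4.4}$$

Take a large $j$ with $(-1)^j=\epsilon$. Let $N$ be the last index with $\beta_N<e^{s_j}$; it tends to infinity with $j$. Put $\xi_n=\log(e^{s_j}+D(n-N))$ for $n\ge N$. For $n>N$,

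$$e^{s_j}\le\beta_n\le e^{\xi_n},\qquad\xi_{n+1}-\xi_n\le D/\beta_n\le h_n/\kappa. \tag{4.5}$$

All increments of $\xi_n$ are at most $\frac12$ when $j$ is large. Let $n'$ and $n''$ be the last indices with $\xi_{n'}\le s_j+j$ and $\xi_{n''}\le s_j'$.

Let $n>N$. If $w_n\ge Y_j/2$, then (4.3) and (4.4) give $w_{n+1}\le w_n-h_n$. If $w_n<Y_j/2$, then $w_{n+1}\le w_n+\frac32h_n\le Y_j$, because $h_n=O(e^{-s_j})=o(Y_j)$. By (4.5), $\sum_{N<n<n'}h_n\ge\kappa(j-1)>1$. So $w_n$ falls below $Y_j/2$ by time $n'$, and $w_n\le Y_j$ for all $n\ge n'$.

**Step 4: the drift.** Let $n'\le n\le n''$ and $\zeta_n=\zeta(\xi_n)$. If $r_k\ge\zeta_n$, then $k<k_{j+1}$ by (4.2). By (4.3), either $F_k(x_n)=0$ or $\epsilon_k=\epsilon$. For the remaining indices, (4.1) and (4.5) give

$$\beta_n\sum_{k:\ r_k<\zeta_n}F_k(x_n)\le Me^{-s_j/2}\le\tfrac18.$$

Combining the two lines of (4.4), we obtain

$$4\epsilon(u_{n+1}-u_n)+\zeta_n(w_{n+1}-w_n)\ge h_n\Big[\frac{\zeta_n}2+\beta_n\sum_k(\epsilon\epsilon_kr_k-\zeta_n)F_k(x_n)\Big]\ge\frac{h_n\zeta_n}4.$$

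Sum over $n'\le n\le n''$. The sequence $\zeta_n\le\frac18$ is nonincreasing, so summation by parts bounds the left side by $17$. By (4.5) and (4.2), the right side is at least

$$\frac\kappa4\int_{\xi_{n'}}^{\xi_{n''+1}}\zeta(s)\,ds\ge\frac{\kappa j}4.$$

This is a contradiction for large $j$. □

For the growth $\exp(-r^{-a})$, the parameters (2.3) therefore solve every problem when $0<a<1$. When $a\ge1$, there is a $C^\infty$ planar problem on which all admissible runs diverge.

## 5. Minimization with linear equality constraints

Let $A$ be a bounded linear operator from $\mathcal H$ into a Hilbert space. Let $g(x)=\frac12\|Ax-b\|^2$, and fix $\bar x$ with $A\bar x=b$. After a translation we may assume that $\bar x=0$ and $b=0$.

Fix $p\in(\ker A)^\perp=N_{\mathcal C}(0)$. Denote by $\mathcal F_p$ the class of convex functions $f$ that are bounded below, have a Lipschitz gradient, and satisfy $\nabla f(0)=-p$. For each of them, $0$ is a solution with multiplier $p$.

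Here $g^*(p)<+\infty$ if and only if $|\langle p,\cdot\rangle|\le c\|A\cdot\|$ for some $c$, that is, $p\in\operatorname{ran}A^*$. In particular, (IV) fails for all parameters when the range of $A$ is not closed.

Put $Q=A^*A$. For an interval $W\subseteq\mathbb R$, let $P_W$ be the spectral projection of $Q$ associated with $\{e^{-s}:s\in W\}$. Then

$$\|Qv\|\le e^{-s}\|v\|\quad\text{for }v\in\operatorname{ran}P_{[s,\infty)},\qquad\|P_{(-\infty,s)}x\|^2\le2e^sg(x). \tag{5.1}$$

Define $\tau(s)=\|P_{[s,\infty)}p\|$, which tends to $0$ as $s\to+\infty$. By (5.1),

$$|\langle p,x\rangle|\le\tau(s)\|x\|+\|p\|\sqrt{2e^sg(x)}. \tag{5.2}$$

Put $p_k=P_{[2^k,2^{k+1})}p$ for $k\ge0$. The integral test now takes the form

$$\int_0^\infty\tau(s)\,ds<+\infty,\qquad\text{equivalently}\qquad\sum_{k\ge0}2^k\|p_k\|<+\infty. \tag{L}$$

The equivalence holds because $\tau\ge\|p_k\|$ on $[2^{k-1},2^k]$, while $\tau(s)\le\sum_{k:\,2^{k+1}>s}\|p_k\|$ for $s\ge1$.

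For the necessity of (L) we use a hypothesis on the spectrum.

**(G)** There is $\vartheta\in(0,1)$ such that, for all large $s$, the interval $[s,s+s^\vartheta]$ contains a point $t$ with $e^{-t}\in\operatorname{spec}Q$.

It holds when the spectrum contains an interval $[0,c]$ with $c>0$. It also holds when $A$ has the singular values $m^{-a}$ or $\exp(-m^a)$, $m\ge1$, for any $a>0$.

Three lemmas lead to the main theorem.

**Lemma 5.1.** *Let $f_0\ge0$ be convex with Lipschitz gradient and $f_0(0)=0$, and let*

$$f=f_0+\tfrac12\left(1-\langle p,\cdot\rangle\right)^2. \tag{5.3}$$

*Then $f\in\mathcal F_p$ and $f-\bar f\ge f_0-\langle p,\cdot\rangle$. If an admissible run satisfies $\|x_n\|\le R$ for all $n$, then there is $N$ such that*

$$\langle x_{n+1}-x_n,v\rangle\ge h_n\left(\tfrac12\langle p,v\rangle-R\beta_n\|Qv\|\right) \tag{5.4}$$

*for all $n\ge N$ and all $v$ with $\langle p,v\rangle\ge0$ and $\langle\nabla f_0(\cdot),v\rangle\le0$ on $\mathcal H$.*

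*Proof.* The first assertions follow from $\nabla f_0(0)=0$ and $\bar f=f(0)=\frac12$.

A bounded run satisfies $x_{n+1}=(\mathrm{Id}-h_n\beta_nQ)x_n+o(1)$. Eventually $h_n\beta_n$ lies in a compact interval $\Gamma\subset(0,2/L_g)$. Iterating $m$ times and using the spectral theorem gives

$$\limsup_n\|Ax_n\|\le R\max\left\{\sqrt t\,|1-\gamma t|^m:0\le t\le L_g,\ \gamma\in\Gamma\right\}.$$

The right side tends to $0$ as $m\to\infty$. Hence $g(x_n)\to0$, and (5.2) yields $\langle p,x_n\rangle\to0$. Choose $N$ with $\langle p,x_n\rangle\le\frac12$ for $n\ge N$. Then (5.4) follows from

$$x_{n+1}-x_n=h_n\left[-\nabla f_0(x_n)+(1-\langle p,x_n\rangle)p-\beta_nQx_n\right].\qquad\square$$

**Lemma 5.2.** *If $\limsup_{s\to\infty}s\tau(s)=+\infty$, then every admissible run for (5.3) with $f_0=0$ is unbounded.*

*Proof.* Suppose that $\|x_n\|\le R$. Take a large $s$ with $s\tau(s)\ge1$, and put $v=P_{[s,\infty)}p/\tau(s)$. Then $\|v\|=1$ and $\langle p,v\rangle=\tau(s)$.

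Let $m$ be the first index with $\log\beta_m\ge s/2$. Since $s$ is large, $m>N$, and $R\beta_n\|Qv\|\le Re^{-s/2}\le\tau(s)/4$ for $n<m$. By (5.4) and (2.1),

$$2R\ge\langle x_m-x_N,v\rangle\ge\frac\kappa4\,\tau(s)\left(\frac s2-\log\beta_N\right).$$

This contradicts the hypothesis. □

When $\tau(s)=O(1/s)$, this argument gives only a displacement of order $2^k\|p_k\|$ in the direction of $p_k$, which the penalty later removes. We therefore build an objective that passes the displacement from each spectral block to a later one, with summable loss, before it is removed.

**Lemma 5.3.** *Suppose that* (G) *holds, that $\tau(s)=O(1/s)$, and that* (L) *fails. Then there is $f_0$ as in Lemma 5.1 for which every admissible run is unbounded.*

*Proof.* **Step 1: a rotating direction.** Fix $k_0\ge2$, to be taken large in Step 2, and let

$$\Lambda=\{k\ge k_0:\|p_k\|\ge4^{-k}\}.$$

Then $\sum_{k\in\Lambda}2^k\|p_k\|=+\infty$. For $k\in\Lambda$, let $k^+$ be the next element of $\Lambda$, and put

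$$e_k=\frac{p_k}{\|p_k\|},\qquad\delta_k=\frac\pi{2k^2},\qquad T_k=\frac{2^{k-4}}{k^2}.$$

The vectors $e_k$ are orthonormal. Number the pairs $(k,i)$, with $k\in\Lambda$ and $0\le i<k^2$, lexicographically by $l=1,2,\dots$. From now on, $(k,i)$ denotes the pair numbered $l$. Define

$$u_l=\cos(i\delta_k)e_k+\sin(i\delta_k)e_{k^+},\qquad t_l=-\sin(i\delta_k)e_k+\cos(i\delta_k)e_{k^+}.$$

These unit vectors satisfy

$$u_{l+1}=\cos\delta_k\,u_l+\sin\delta_k\,t_l,\qquad\langle t_j,u_l\rangle\ge0\quad\text{for }j\le l. \tag{5.5}$$

Indeed, if $j$ and $l$ lie on the same quarter circle, the inner product is the sine of an angle in $[0,\pi/2]$. On consecutive quarter circles it is a product of two nonnegative cosines. In all other cases it is zero.

**Step 2: the objective.** Put $s_l=2^{k-2}+4iT_k$ and $W_l=[s_l,s_l+T_k)$. Then

$$W_l\subset[2^{k-2},2^{k-1}),\qquad s_l+4T_k\le\min\{s_{l+1},2^{k-1}\}. \tag{5.6}$$

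Since $T_k/2^{\vartheta k}\to+\infty$, hypothesis (G) lets us choose $k_0$ so that the interior of every $W_l$ contains two points $t$ with $e^{-t}\in\operatorname{spec}Q$. Hence $\operatorname{ran}P_{W_l}$ has dimension at least two, and it contains a unit vector $c_l\perp p$.

The vectors $c_l$ are orthonormal, because the intervals $W_l$ are disjoint. They are also orthogonal to every $p_m$. Indeed, by (5.6), $\langle c_l,p_m\rangle=\langle c_l,p\rangle=0$ for $m=k-2$, and the spectral supports are disjoint for all other $m$.

Set $\mu_l=k^{-4}$, so that $\sum_l\mu_l\le\sum_{k\ge2}k^{-2}<1$. Define

$$a_l=c_l+\mu_lt_l,\qquad f_0(x)=\frac12\sum_l\left(\langle a_l,x\rangle^-\right)^2,\qquad v_l=u_l+\sum_{j>l}\mu_jc_j.$$

The map $x\mapsto(\langle a_l,x\rangle)_l$ is bounded from $\mathcal H$ into $\ell^2$. Thus $f_0$ is convex and has the Lipschitz gradient $-\sum_l\langle a_l,x\rangle^-a_l$. The vector $c_l$ serves as a switch: once the penalty has made $\langle c_l,x\rangle$ small, the $l$th term of $f_0$ penalizes negative values of $\langle t_l,x\rangle$.

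For $j\le l$ we have $\langle a_j,v_l\rangle=\mu_j\langle t_j,u_l\rangle\ge0$ by (5.5). For $j>l$ we have $\langle a_j,v_l\rangle=\mu_j(1+\langle t_j,u_l\rangle)\ge0$. Therefore

$$\langle\nabla f_0(x),v_l\rangle\le0\qquad\text{for all }x\text{ and }l.$$

By (5.1), (5.6) and $\cos(i\delta_k)\ge1-i/k^2$, we also have

$$\|v_l\|\le2,\qquad\|Qv_l\|\le2e^{-s_l-4T_k},\qquad\langle p,v_l\rangle\ge\Big(1-\frac i{k^2}\Big)\|p_k\|\ge k^{-2}4^{-k}. \tag{5.7}$$

So (5.4) applies to each $v_l$.

**Step 3: switching times.** Suppose that an admissible run satisfies $\|x_n\|\le R$. In the rest of the proof $l$ is large, and $M$ denotes constants independent of $l$.

Let $m_l$ be the first index $n$ with $\log\beta_n\ge s_l+3T_k$. Let $m_l'$ be the last index $n<m_l$ with $\log\beta_n<s_l+T_k$, and put $U_l=\{n:m_l'<n<m_l\}$. By (2.1),

$$\sum_{n\in U_l}h_n\ge2\kappa T_k-\sup_nh_n\ge\kappa T_k.$$

On $U_l$ we have $\beta_n\ge e^{s_l+T_k}$. In particular $\min U_l\to\infty$, and $h_n\le M/T_k$ on $U_l$.

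Sum (3.1) over $U_l$ with $z=0$, and divide by $2\sum_{U_l}h_n$. We find an index $n_l\in U_l$ such that $z_l:=x_{n_l}$ satisfies

$$f_0(z_l)-\langle p,z_l\rangle+2\eta\beta_{n_l}g(z_l)\le M/T_k.$$

Next use (5.2) with $s=s_l/2$, together with Young's inequality, $\tau(s)=O(1/s)$ and $s_l\ge T_k$. This gives

$$\langle p,z_l\rangle\le R\tau(s_l/2)+\eta\beta_{n_l}g(z_l)+\frac{\|p\|^2e^{s_l/2}}{2\eta\beta_{n_l}}\le\eta\beta_{n_l}g(z_l)+\frac M{T_k}.$$

Hence $f_0(z_l)+\eta\beta_{n_l}g(z_l)\le M/T_k$.

By (5.1), $\langle c_l,z_l\rangle^2\le2e^{s_l+T_k}g(z_l)\le2\beta_{n_l}g(z_l)$. Also $\langle a_l,z_l\rangle\ge-\sqrt{2f_0(z_l)}$. It follows that

$$\mu_l\langle t_l,z_l\rangle=\langle a_l,z_l\rangle-\langle c_l,z_l\rangle\ge-MT_k^{-1/2}.$$

By (5.5), $v_{l+1}-v_l=(\cos\delta_k-1)u_l+\sin\delta_k\,t_l-\mu_{l+1}c_{l+1}$. Since $T_k$ grows exponentially in $k$, we conclude that

$$\langle z_l,v_{l+1}-v_l\rangle\ge-\tfrac12R\delta_k^2-Mk^4T_k^{-1/2}-Rk^{-4}\ge-M\mu_l. \tag{5.8}$$

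**Step 4: accumulation.** By (5.6), $\log\beta_n<s_l$ for all $n\le n_{l-1}$, whereas $\log\beta_{n_l}\ge s_l+T_k$. Thus $n_{l-1}<n_l$, and (2.1) gives

$$\sum_{n_{l-1}\le n<n_l}h_n\ge\kappa T_k.$$

For $n<n_l$ we have $\log\beta_n<s_l+3T_k$. So, by (5.7),

$$R\beta_n\|Qv_l\|\le2Re^{-T_k}\le\tfrac14k^{-2}4^{-k}\le\tfrac14\langle p,v_l\rangle.$$

Summing (5.4) yields

$$\langle z_l-z_{l-1},v_l\rangle\ge\frac\kappa4T_k\Big(1-\frac i{k^2}\Big)\|p_k\|=:G_l. \tag{5.9}$$

Together, (5.8) and (5.9) give

$$\langle z_l,v_l\rangle-\langle z_{l-1},v_{l-1}\rangle\ge G_l-M\mu_{l-1}.$$

For fixed $k$, the numbers $G_l$ add up to at least $\frac\kappa8k^2T_k\|p_k\|=\kappa2^{k-7}\|p_k\|$. Hence $\sum_lG_l=+\infty$, while $\sum_l\mu_l<+\infty$. Therefore $\langle z_l,v_l\rangle\to+\infty$, which contradicts $|\langle z_l,v_l\rangle|\le2R$. □

**Theorem 5.4.** *Let $p\in(\ker A)^\perp$, and consider the following statements.*

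(a) *The multiplier $p$ satisfies* (L).

(b) *For every $f\in\mathcal F_p$, every linear run converges weakly to a solution of (1.1).*

(c) *For every $f\in\mathcal F_p$, at least one admissible run is bounded.*

*For every bounded operator $A$,* (a) *implies* (b) *and* (b) *implies* (c). *If* (G) *holds, the three statements are equivalent.*

*Proof.* Assume (a). Let $\rho$ be as in Lemma 2.3 for $\phi=\bar f-f$ on the closed unit ball. By (1.2) and (5.2),

$$\rho(s)\le\tau(s/2)+\sqrt2\,\|p\|e^{-s/4}.$$

So $J(\psi_{\rm loc})<+\infty$, and Theorem 3.2 gives (b). Linear parameters exist by (2.3), and weakly convergent sequences are bounded, so (b) implies (c). If (G) holds and (a) fails, then Lemma 5.2 or Lemma 5.3 provides an $f\in\mathcal F_p$ that violates (c). □

A *logarithmic source condition* of order $\nu>0$ (see [13]) requires $p$ to lie in the domain of $|\log Q|^\nu$ on $(\ker A)^\perp$. Equivalently, $\sum_k4^{\nu k}\|p_k\|^2<+\infty$.

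**Corollary 5.5.** *Under* (G), *statement* (b) *holds for all multipliers satisfying a logarithmic source condition of order $\nu$ if and only if $\nu>1$.*

*Proof.* For $\nu>1$, condition (L) follows from the Cauchy–Schwarz inequality. For $\nu\le1$, hypothesis (G) allows us to choose $p$ with $\|p_k\|=2^{-k}/k$ for all large $k$. This $p$ satisfies the source condition and violates (L). □

**Example 5.6.** Let $\mathcal H=L^2(\mathbb T^d)$ and $A=e^{\Delta/2}$, so that $Ax=b$ is the backward heat equation. The eigenvalues of $Q$ are $e^{-|m|^2}$ with $m\in\mathbb Z^d$, and (G) holds with $\vartheta=2/3$. The vector $p_k$ collects the Fourier modes of $p$ with $2^k\le|m|^2<2^{k+1}$. By the Littlewood–Paley description of Besov spaces (see [6], and [14] for their role in regularization), each statement of Theorem 5.4 is equivalent to

$$p\in B^2_{2,1}(\mathbb T^d).$$

Thus $p\in H^{2+\varepsilon}$ is sufficient for every $\varepsilon>0$, and $p\in H^2$ is not sufficient. By comparison, finiteness of even one term of the Attouch–Czarnecki series requires $\sum_me^{|m|^2}|\hat p(m)|^2<+\infty$, which forces $p$ to extend to an entire function.

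## 6. Conclusions

Whether the parameter conditions of (**RGPA**) can be met is decided by the finiteness of $g^*$ on normal vectors and by a logarithmic integral. Whenever they can be met, the linear choice (2.3) meets them. Within the admissible class, the integral also limits the algorithm itself, both for growth functions of order $O(r^3)$ and, under (G), for each multiplier of a least-squares constraint. The extrapolation parameters enter only through $h_n$, so these thresholds are the same for (**RGPA**) and (**DGS**).

The negative results do not cover penalties with unbounded increments, such as $\beta_n=n\log(n+1)$, or methods with momentum. We do not know the exact condition on the multiplier when (G) fails.
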